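# How long does secant acceleration last on nearly symmetric systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The secant acceleration of Birgin and Martínez stores a fixed number $p$ of pairs. On symmetric positive definite linear systems with condition number $\kappa$, it needs $O(\sqrt\kappa)$ iterations per digit. We ask how much of this speed survives a convection-like asymmetry of size $d$, where $d$ is independent of the mesh in PDE problems. For small $d$, the answer is a number of digits of order $1/d$. With $p=2$, the residual is reduced by the factor $e^{-1/(120d)}$ at the accelerated speed. On the other hand, there is an absolute constant $C$ such that, for every fixed $p$, a reduction by $e^{-C/d}$ takes order $\kappa$ iterations in the worst case. With periodic restarts, $O((1+d)\sqrt\kappa)$ iterations per digit suffice for all $d\le\sqrt\kappa$, which is optimal among Krylov methods.

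## 1 Introduction

Large discretized partial differential equations call for solvers that store few vectors. Birgin and Martínez [2] proposed one that follows each step along the residual with a multipoint secant step based on $p$ pairs. For symmetric positive definite linear systems and $p\ge2$, it reproduces the conjugate residual method. Its iteration count then grows like $\sqrt\kappa$, that is, like the number of grid points per side for a second-order equation.

Table 4 of [2] shows this growth on a nonsymmetric problem, the generalized Bratu equation, which has a convection term. When the grid is refined from 100 to 1,500 points per side, the method with $p=5$ goes from 174 to 2,032 iterations. The inner iterations of Newton-GMRES go from 212 to 13,920. This raises a question: *for which accuracies does a fixed secant memory guarantee $O(\sqrt\kappa)$ iterations in the presence of convection?*

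On linear systems the method is truncated Orthomin, for which the classical bounds [4] are of steepest descent type. Short recurrences cannot be optimal in general [5], although they exist for skew-symmetric parts of low rank [1], and the Chebyshev iteration is available when the spectrum can be enclosed [12]. Simoncini and Szyld [13] related the delay of truncated methods to the computed basis. Golub and Ye [6] used local orthogonality to analyze conjugate gradients with inexact preconditioning. We know of no bound of order $\sqrt\kappa$ for truncated Orthomin that covers a fixed amount of convection.

On the negative side, a preconditioner that changes at every step can reduce conjugate gradients to steepest descent [9]. Similar behavior was observed with a fixed nonsymmetric preconditioner [3]. Kuruzov, Dorofeev, and Gasnikov [10] recently proved that subspace minimization with a fixed window is not accelerated on some nonquadratic functions. Lerman and Zhang [11] found nonsymmetric examples without square-root acceleration for Anderson's method. These results do not locate the accuracy at which a fixed, nearly symmetric matrix ends the acceleration.

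This work determines that accuracy, up to absolute constants in the number of digits, for small asymmetry $d$. Two pairs give order $1/d$ digits at the accelerated speed, and no fixed number of pairs can guarantee more than a constant multiple of this. The slow runs use a fixed matrix and start with an empty memory.

Section 2 describes the method and the problem class. Section 3 contains the upper bounds, and Section 4 the lower bound. Restarts and nonlinear systems are treated in Section 5. Conclusions follow.

**Notation.** Unmarked norms are Euclidean, $e_i$ is a canonical vector, and $Y^\dagger$ is the pseudoinverse of $Y$. Arithmetic is exact.

## 2 The method and the problem class

The following is Algorithm 2.1–4.1 of [2] with residual directions. The step size and line search of [2] only determine the bounded, nonzero numbers $t_k$.

**Algorithm 2.1.** Let $F:\mathbb R^n\to\mathbb R^n$, an integer $p\ge2$, and $x^0$ be given. Set $k\leftarrow0$.

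**Step 1.** If $F(x^k)=0$, stop. Otherwise choose $t_k\ne0$ and set $x_{\rm trial}=x^k+t_kF(x^k)$.

**Step 2.** Let $S_k$ have the columns $x^{j+1}-x^j$, for $\max\{0,k-p+1\}\le j<k$, and $x_{\rm trial}-x^k$. Let $Y_k$ contain the corresponding differences of $F$. Set $x_{\rm accel}=x^k-S_kY_k^\dagger F(x^k)$.

**Step 3.** Let $x^{k+1}$ be whichever of $x_{\rm trial}$ and $x_{\rm accel}$ has the smaller residual norm. Set $k\leftarrow k+1$ and go to Step 1.

Write a real square matrix as $A=B+K$, with $B$ symmetric and $K$ skew-symmetric. We say that $A\in\mathcal C(\kappa,d)$ if, for some $\mu>0$,

$$\mu I\preceq B\preceq\kappa\mu I\quad\text{and}\quad\|Kv\|^2\le d^2\mu\,v^TBv\ \text{ for all }v.\tag{1}$$

The dimension is arbitrary. For example, discretize $-\Delta u+\mathbf v\cdot\nabla u$ on a box by centered differences, with constant $\mathbf v$ and Dirichlet conditions. Then (1) holds with $\mu=\lambda_{\min}(B)$ and $d=\|\mathbf v\|/\sqrt\mu$. As the mesh is refined, $d$ stays bounded while $\kappa\to\infty$.

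Except in Corollary 5.1, we take $F(x)=Ax-b$ with $A\in\mathcal C(\kappa,d)$. By scaling, we may assume $\mu=1$. We write

$$r_k=F(x^k),\qquad y_k=r_{k+1}-r_k,\qquad m_k=r_k^TAr_k,\qquad L=(\sqrt\kappa+d)^2.$$

Residuals after termination are taken to be zero. The first lemma identifies the iteration and recalls the classical one-step estimate (compare [4]).

**Lemma 2.1.** *The vector $r_{k+1}$ is the projection of $r_k$ onto the orthogonal complement of $\operatorname{span}\{Ar_k,y_{k-1},\dots,y_{k-p+1}\}$, with negative indices omitted. Moreover,*

$$\|y_k\|^2=\|r_k\|^2-\|r_{k+1}\|^2\ge m_k/L\ge\|r_k\|^2/L.\tag{2}$$

*Proof:* We have $F(x_{\rm accel})=(I-Y_kY_k^\dagger)r_k$. This is the unique shortest vector in $r_k+\operatorname{range}Y_k$, a set that contains $F(x_{\rm trial})$. Projecting on $Ar_k$ alone gives $\|y_k\|\ge m_k/\|Ar_k\|$, and (1) gives $\|Ar_k\|\le(\sqrt\kappa+d)\sqrt{m_k}$. $\square$

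## 3 The accelerated phase

In this section $p=2$. Only consecutive steps are orthogonal, so polynomial optimality is unavailable. We follow two scalars instead. While $r_k\ne0$, define

$$z_k=-\frac{A^{-1}y_k}{\|y_k\|^2},\qquad V_k=r_k^Tz_k,\qquad U_k=\|r_k\|^2\,z_k^TBz_k,\qquad\omega_k=r_k^TKz_k.$$

By (1), $|V_k|\le\sqrt{U_k}$ and $|\omega_k|\le d\sqrt{U_k}$. Define also

$$a_k=\frac{\|r_k\|^2}{m_k}\le1,\qquad g_k=\frac{\|y_k\|^2}{\|r_k\|^2},\qquad P_k=\sum_{j=0}^ka_j,\qquad E_k=\sum_{j=0}^{k-1}g_j.$$

By (2), $a_jg_j\ge1/L$. Together with the Cauchy–Schwarz inequality, this gives

$$k^2\le LP_kE_k,\qquad\text{while}\qquad\|r_k\|^2\le e^{-E_k}\|r_0\|^2.\tag{3}$$

Thus it suffices to bound $P_k$. For $K=0$, the next lemma gives $U_k=V_k$, a form of an error identity of Hestenes and Stiefel [8], and hence $U_k\le1$.

**Lemma 3.1.** *We have $U_0=V_0=a_0$. For $k\ge1$, there is $\theta_k$ such that $z_k=r_k/m_k+\theta_kz_{k-1}$ and*

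$$V_k=a_k+\theta_k(V_{k-1}-g_{k-1}U_{k-1}),\tag{4}$$

$$U_k=a_k(1-2\omega_k)+\theta_k^2(1-g_{k-1})U_{k-1},\tag{5}$$

$$|\theta_k-1|\sqrt{1-g_{k-1}}\le\delta_k:=2d\sqrt{a_kg_{k-1}}.\tag{6}$$

*The bracket in (4) equals $r_k^Tz_{k-1}$, so its modulus is at most $\sqrt{(1-g_{k-1})U_{k-1}}$.*

*Proof:* By Lemma 2.1, $z_k\in\operatorname{span}\{r_k,z_{k-1}\}$, $r_k^TAz_k=1$, and $r_k^TAz_{k-1}=0$. This gives the form of $z_k$, and similarly $z_0=r_0/m_0$. From $y_k\perp y_{k-1}$ and $r_k\perp Ar_{k-1}$ we obtain

$$\theta_km_k=(Ar_k)^Ty_{k-1}=r_k^TAy_{k-1}+2(Kr_k)^Ty_{k-1}=m_k+2(Kr_k)^Ty_{k-1}.$$

So (6) follows from (1). The relation $r_k=r_{k-1}-\|y_{k-1}\|^2Az_{k-1}$ gives the value of $r_k^Tz_{k-1}$, and hence (4). To get (5), expand $z_k^TBz_k$ and use $\theta_kr_k^TBz_{k-1}=-\theta_kr_k^TKz_{k-1}=-\omega_k$. $\square$

Lemma 3.2 covers many digits when $d$ is small. Lemma 3.3 covers a fraction of a digit for any $d$.

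**Lemma 3.2.** *Let $E\ge1$ and $dE\le1/60$. If $r_k\ne0$ and $E_k\le E$, then $P_k\le7E$.*

*Proof:* Let $k$ be the first index at which this fails. Then $P_k\le8E$, so $\sum_{j\le k}\delta_j\le2\sqrt8\,dE<0.1$. Put $U=\max_{j\le k}U_j$. By Lemma 3.1,

$$V_j-V_{j-1}=a_j-g_{j-1}U_{j-1}+\rho_j,\qquad|\rho_j|\le\delta_j\sqrt U,$$

$$U_j-U_{j-1}=a_j-g_{j-1}U_{j-1}+\rho_j',\qquad|\rho_j'|\le2da_j\sqrt U+(2\delta_j+\delta_j^2)U.$$

Subtracting, summing, and using $V_j\le\sqrt U$, we find

$$U\le(1+0.1+16/60)\sqrt U+0.21\,U.$$

Hence $U\le4$. Summing the first relation now gives $P_k\le2+4E+0.2<7E$, a contradiction. $\square$

**Lemma 3.3.** *If $r_k\ne0$ and $(1+d)^2E_k\le10^{-4}$, then $P_k\le2$.*

*Proof:* Let $k$ be the first index at which this fails, so that $P_k\le3$. By (6), $\sum_{j\le k}|\theta_j-1|\le0.035$. Every product of consecutive $\theta_j$ therefore lies in $[0.96,1.04]$ and has square at most $1.08$. In particular, $V_j\le1.04P_j$.

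We prove by induction that $U_j\le1.5P_j$ for $j\le k$. Assume this for all indices below $j$. Then (4) gives $V_i\ge0.95P_i$ for $i\le j$.

Let $\Gamma_i=\|r_i\|^2\|z_i\|^2-V_i^2$. This Gram determinant is unchanged when a multiple of $r_i$ is added to $z_i$. Thus $\Gamma_0=0$ and

$$\Gamma_i=\theta_i^2\big(\|r_i\|^2\|z_{i-1}\|^2-(r_i^Tz_{i-1})^2\big)\le\theta_i^2(\Gamma_{i-1}+2g_{i-1}U_{i-1}V_{i-1}).$$

It follows that $\Gamma_i\le3.4P_i^2E_k\le4E_kV_i^2$ for $i\le j$. So the sine of the angle between $r_i$ and $z_i$ is at most $2\sqrt{E_k}$. Since $z_i^TKz_i=0$, only the part of $r_i$ orthogonal to $z_i$ contributes to $\omega_i$, and

$$|\omega_i|\le2d\sqrt{E_kU_i}\le0.01(1+U_i).$$

As $U_i\le4.5$ for $i<j$, relation (5) yields $U_j\le1.2P_j+0.02U_j$. This completes the induction.

Finally, $(0.95P_k)^2\le V_k^2\le U_k\le1.5P_k$ gives $P_k<2$, a contradiction. $\square$

**Theorem 3.1.** *Let $A\in\mathcal C(\kappa,d)$ and $p=2$.*

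*(a) If $\log(1/\varepsilon)\ge1/2$ and $d\log(1/\varepsilon)\le1/120$, then*

$$\|r_k\|\le\varepsilon\|r_0\|\quad\text{for all }k\ge6(\sqrt\kappa+d)\log(1/\varepsilon).$$

*(b) For all $d\ge0$ and all $k$,*

$$\|r_k\|^2\le\exp\Big(-\min\Big\{\frac{k^2}{2L},\frac{10^{-4}}{(1+d)^2}\Big\}\Big)\|r_0\|^2.$$

*Proof:* If $\|r_k\|>\varepsilon\|r_0\|$, then $E_k<E:=2\log(1/\varepsilon)$. Lemma 3.2 and (3) give $k\le\sqrt{7L}\,E$, which proves (a). Part (b) follows from Lemma 3.3 and (3). $\square$

## 4 The end of the acceleration

We now show that the restriction on $\varepsilon$ in Theorem 3.1(a) has the right order, and that more memory does not remove it.

**Theorem 4.1.** *There are an absolute constant $C^*$ and constants $C_p^*$, depending only on $p$, with the following property. Let $p\ge2$, $0<d\le1$, $\kappa\ge C_p^*/d^2$, and $N\ge1$. Then there are $A\in\mathcal C(\kappa,d)$ and $r_0\ne0$ for which Algorithm 2.1 gives*

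$$\|r_k\|\ge\exp\Big(-\frac{C^*}{d}-\frac{C_p^*\,k}{d\kappa}\Big)\|r_0\|,\qquad k=0,\dots,N.$$

As in [7, 10], we prescribe the run first and build the problem afterwards. We begin with a slow conjugate residual run for a symmetric tridiagonal operator $H$. We remove the spectrum of $H$ below 1, which destroys the orthogonality of the steps. We then change the inner product so that the orthogonality relations within the memory hold again, while $H$ remains nearly symmetric.

### 4.1 A slowly varying operator

Below, $c$ and $C$ denote positive constants that depend at most on fixed cutoff functions and a decay exponent $m$. Constants $C_p$, and those in $O_p(\cdot)$, may also depend on $p$. We use parameters

$$0<\eta\le\eta_0,\qquad\Lambda=\Lambda_p/\eta,\qquad0<h\le1/\Lambda,$$

where $\eta_0$ is a small absolute constant and $\Lambda_p\ge p$ is large and depends only on $p$. For $k\in\mathbb Z$, let

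$$\sigma_k=\frac4{1+\eta^2h^2k^2}+\Lambda h,\qquad\langle k\rangle=1+h|k|.$$

The finitely many constants $C_p$ used in the lemmas do not depend on $\Lambda_p$. We may therefore choose $\Lambda_p$ so that each of them satisfies

$$C_ph\le\eta\sigma_k\quad\text{for all }k.\tag{7}$$

We will often use $ph\le1$ and $\sum_kh\langle k\rangle^{-2}\le C$.

For $k\ge0$, define

$$\psi_k=e^{-h(\sigma_1+\dots+\sigma_k)},\qquad q_k=q_{-k}=h^{-2}(e^{h\sigma_k}+e^{-h\sigma_{k+1}}-2).$$

For $k\in\mathbb Z$, let $\bar q_k=2h^{-2}(\cosh h\sigma_k-1)$. Differences of $\sigma$ of order $\nu=1,2$ at $k$ are bounded by $C\eta h^\nu\sigma_k$. Also $\sigma_k^2\le\bar q_k\le q_k\le\bar q_k+C\eta\sigma_k\le C$, and

$$\sigma_i\le\sigma_k\langle i-k\rangle^2,\qquad|\sigma_i-\sigma_k|+|q_i-\bar q_k|\le C\eta\sigma_k\langle i-k\rangle^3.\tag{8}$$

On $\ell^2(\mathbb Z)$, let $(Tx)_i=2x_i-x_{i-1}-x_{i+1}$, and set

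$$H=h^{-2}T+\operatorname{diag}(q),\qquad H_k=h^{-2}T+\bar q_kI,\qquad\Sigma=\operatorname{diag}(\sigma).$$

The following estimate is of a kind that is standard in semiclassical analysis. It says that, near the index $k$, a smooth function of $H$ is close to the same function of the Toeplitz matrix $H_k$. The symbol $\partial^\nu$ stands for any product of $\nu$ differences in the row or column index.

**Lemma 4.1.** *Let $f\in C_c^\infty(\mathbb R)$, $M=f(H)$, and $M^{(k)}=f(H_k)$. For every $m\ge0$ and $0\le\nu\le2$,*

$$\begin{aligned}|\partial^\nu M_{ij}|+|\partial^\nu M^{(k)}_{ij}|&\le Ch^{1+\nu}\langle i-j\rangle^{-m},\\ |\partial^\nu(M-M^{(k)})_{ij}|&\le C\eta\sigma_kh^{1+\nu}\langle i-j\rangle^{-m}\langle j-k\rangle^3.\end{aligned}\tag{9}$$

*Proof:* Let $R=(H+I)^{-1}$ and $R_k=(H_k+I)^{-1}$. By the maximum principle, their entries lie between zero and those of $(h^{-2}T+I)^{-1}$, which are at most $Che^{-h|i-j|/2}$. Fix $j$, and let $\|x\|_m=\|\langle\cdot-j\rangle^mx\|$ for integers $m\ge0$. Then

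$$\|Rx\|_m\le C\|x\|_m,\qquad\|Re_j\|_m\le C\sqrt h,\qquad|(Rx)_i|\le C\sqrt h\,\langle i-j\rangle^{-m}\|x\|_m.\tag{10}$$

By Schur's test, the iterated commutators of $R$ with $\operatorname{diag}(h(i-j))$ are bounded by constants. Duhamel's formula then gives $\|e^{\mathrm itR}x\|_m\le C(1+|t|)^m\|x\|_m$. All of this also holds for $R_k$.

Put $\delta=\eta\sigma_k\langle j-k\rangle^3$. We have

$$R-R_k=-R\operatorname{diag}(q-\bar q_k)R_k,$$

and by (8) the middle factor has norm at most $C\delta$ from $\|\cdot\|_{m+3}$ to $\|\cdot\|_m$. Choose $g\in C_c^\infty(\mathbb R)$ with $f(\lambda)=t^2g(t)$ for $t=1/(1+\lambda)$, $\lambda\ge0$. Fourier inversion and Duhamel's formula yield

$$\|g(R)x\|_m+\|g(R_k)x\|_m\le C\|x\|_m,\qquad\|(g(R)-g(R_k))x\|_m\le C\delta\|x\|_{m+3}.$$

Apply (10) to $M=Rg(R)R$ and $M^{(k)}=R_kg(R_k)R_k$, exchanging one factor at a time. This proves (9) for $\nu=0$.

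With $f_1(\lambda)=\lambda f(\lambda)$, we have $h^{-2}TM=f_1(H)-\operatorname{diag}(q)M$. Analogous identities hold on the right and for $M^{(k)}$. By (8), the estimates for $\nu=0$ thus persist after multiplication by $h^{-2}T$ on either or both sides. First and mixed differences are bounded by applying, in each index, the elementary inequality

$$|x_{i+1}-x_i|\le C\max_{|l-i|\le2/h}\big(h|x_l|+h^{-1}|(Tx)_l|\big).\qquad\square$$

Fix smooth functions $\chi,\varphi$ with values in $[0,1]$. The function $\chi$ is supported in $[-1,2]$ and equals 1 on $[0,1]$. The function $\varphi$ is supported in $[1,6]$ and equals 1 on $[2,5]$. With an absolute constant $\alpha>0$ chosen below, define

$$X=\chi(H),\qquad\mathcal E(M)=XMX-XM-MX,\qquad Z=\alpha\varphi(H)^2+\mathcal E(\Sigma).$$

By (8) and the product rule, $Z$ satisfies (9) with

$$Z^{(k)}=f_k(H_k),\qquad f_k=\alpha\varphi^2-\sigma_k(2\chi-\chi^2).$$

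These operators preserve odd sequences, which we identify with $\ell^2=\ell^2(\{1,2,\dots\})$. The restriction of $M$ has entries $M_{ij}-M_{i,-j}$. Since $\bar q_0\ge16$, we have $X^{(0)}=Z^{(0)}=0$. So, for $M=X$ or $Z$, estimate (9) with $k=0$ gives

$$|\partial^\nu M_{i,-j}|\le C\eta h^{1+\nu}\langle i+j\rangle^{-m}\qquad(i,j\ge0)$$

for every $m$. Because $\langle j\rangle^{-2}\le\sigma_j\le\sigma_k\langle j-k\rangle^2$, the restrictions still satisfy (9) for $i,j\ge0$.

From now on $H,\Sigma,X,Z$ denote these restrictions. Note that $X_{i0}=Z_{i0}=0$.

### 4.2 Restoring orthogonality

The main loss of orthogonality is measured by

$$\gamma_k=\sum_{n\ge1}\frac{\psi_{k+n}}{\psi_k}Z_{k+n,k}\qquad(k\ge0).$$

We have $\gamma_0=0$, and we set $\gamma_k=0$ for $k<0$. The term $\alpha\varphi(H)^2$ is included to make $\gamma$ almost nonnegative.

**Lemma 4.2.** *For a suitable absolute $\alpha$ and all $k\ge0$,*

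$$-C\eta\sigma_k\le\gamma_k\le C\sigma_k,\qquad|\gamma_{k+1}-\gamma_k|\le C\eta h\sigma_k,\qquad|\gamma_{k+2}-2\gamma_{k+1}+\gamma_k|\le Ch^2.$$

*Proof:* Let $\pi_{kn}=\psi_{k+n}/\psi_k\le1$. The difference of $\log\pi_{kn}$ in $k$ is $h(\sigma_{k+1}-\sigma_{k+n+1})$. Hence the first difference of $\pi_{kn}$ is bounded both by $Ch$ and by $C\eta h\sigma_k\langle n\rangle^3$, and its second difference by $Ch^2$. Since $Z^{(k)}$ is Toeplitz, (9) gives

$$|Z_{k+n+1,k+1}-Z_{k+n,k}|\le C\eta\sigma_kh^2\langle n\rangle^{-2}.$$

The last two claims follow from (9) and the product rule.

Let $\rho=e^{-h\sigma_k}$. By (8), $|\pi_{kn}-\rho^n|\le C\eta\sigma_k\langle n\rangle^4$. Using (9), and (7) for the term $n=0$, we obtain

$$2\gamma_k+O(\eta\sigma_k)=\sum_{n\in\mathbb Z}\rho^{|n|}Z^{(k)}_{n0}=\int_{-\pi}^{\pi}f_k(\lambda(s))\,\frac{2\sinh h\sigma_k}{h^2\lambda(s)}\,\frac{ds}{2\pi},$$

where $\lambda(s)=h^{-2}(2-2\cos s)+\bar q_k$. The weight in the integral is the Poisson kernel and has total mass one.

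The term containing $\chi$ therefore contributes a number in $[-\sigma_k,0]$, and it contributes zero if $\bar q_k\ge2$. The term containing $\varphi$ contributes a number in $[0,C\alpha\sigma_k]$. If $\bar q_k<2$, this number is at least $c\alpha\sigma_k$, since $2\le\lambda(s)\le5$ on a set of length comparable to $h$. With $\alpha=1/c$, the integral lies in $[0,C\sigma_k]$. $\square$

For a symmetric matrix $G$, define the array $\mathcal D(G)$, indexed by $k\ge1$ and $1\le j\le p$, by

$$\mathcal D(G)_{kj}=G_{k+j,k}\quad(j<p),\qquad\mathcal D(G)_{kp}=\sum_{i\ge k+p}\frac{\psi_i}{\psi_{k+p}}G_{ik}.$$

The orthogonality relations that we need will read $\mathcal D(G)=0$. For a bounded array $w$ with the same indices, extended by zero to $k\le0$, let

$$\mathcal L(w)=\sum_{k\ge1}\sum_{j=1}^pw_{kj}(e_k-e_{k+j})(e_k-e_{k+j})^T.$$

Then $\mathcal D(\mathcal L(w))=-w$, and $\mathcal D$ vanishes on diagonal matrices. Finally, put $\tau_k=-\gamma_1\max\{p-k,0\}$. This sequence will cancel a boundary term, which keeps $C^*$ independent of $p$.

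**Lemma 4.3.** *There is an array $w$ such that*

$$W=\Sigma+\operatorname{diag}(\tau)+\mathcal L(w),\qquad G=\alpha\varphi(H)^2+(I-X)W(I-X)$$

*satisfy $\mathcal D(G)=0$ and $G_{kk}=W_{kk}+O_p(h)$. It has the form $w_{kp}=\gamma_k+\tilde w_{kp}$ and $w_{kj}=\tilde w_{kj}$ for $j<p$, where*

$$|\tilde w_{kj}|\le C_ph,\qquad|\tilde w_{k+1,j}-\tilde w_{kj}|\le C_ph^2\qquad(k\in\mathbb Z).\tag{11}$$

*Proof:* Since $G=W+Z+\mathcal E(\operatorname{diag}\tau)+\mathcal E(\mathcal L(w))$, we must solve $w=w^0+w^1+\mathcal Kw$, where

$$w^0=\mathcal D(Z),\qquad w^1=\mathcal D(\mathcal E(\operatorname{diag}\tau)),\qquad\mathcal Kw=\mathcal D(\mathcal E(\mathcal L(w))).$$

We have $w^0_{kj}=Z_{k+j,k}$ for $j<p$, and

$$w^0_{kp}=\pi_{kp}^{-1}\Big(\gamma_k-\sum_{n=1}^{p-1}\pi_{kn}Z_{k+n,k}\Big).$$

Both expressions vanish at $k=0$. For $n\le p$, we have $\pi_{kn}=1+O_p(h)$, with differences $O_p(h^2)$ in $k$. By (9) and Lemma 4.2, $w^0$ has the form claimed for $w$. It suffices to find a solution with $\|w-w^0\|_\infty\le C_ph^2$.

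Suppose that $M$ is symmetric and $|(XM)_{ik}|\le\beta h\langle i-k\rangle^{-2}$. By (9), $\mathcal E(M)$ satisfies the same bound with $C\beta$, so $\|\mathcal D(\mathcal E(M))\|_\infty\le C\beta$.

For $M=\operatorname{diag}\tau$ we can take $\beta=C_ph^2$, because $X_{i0}=0$, $|\tau_k|\le C_ph$, and $\tau_k=0$ for $k\ge p$. For $M=\mathcal L(w)$,

$$(XM)_{ik}=\sum_{j=1}^p\Big[(w_{kj}-w_{k-j,j})(X_{ik}-X_{i,k+j})+w_{k-j,j}(2X_{ik}-X_{i,k+j}-X_{i,k-j})\Big].$$

So we can take $\beta=C_ph\|w\|_\infty$ in general. For $w=w^0$, whose differences are $O_p(h)$, we can take $\beta=C_ph^2$.

Thus $\|\mathcal K\|\le C_ph\le1/2$ on bounded arrays, and

$$w=w^0+(I-\mathcal K)^{-1}(w^1+\mathcal Kw^0)$$

is the required solution. The same entrywise bounds give the claim about $G_{kk}$. $\square$

### 4.3 The size of the asymmetry

Let $\mathcal V\subset\ell^2$ be the spectral subspace of $H$ for $[1,\infty)$. Write $\|v\|_\sigma^2=v^T\Sigma v$ and $(\nabla v)_k=(v_k-v_{k-1})/h$, with $v_0=0$. The next lemma shows that $H$ acts on $\mathcal V$, in the inner product given by $W$, like a diffusion operator with convection of size $\eta$.

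**Lemma 4.4.** *For $u,v\in\ell^2$,*

$$\tfrac12\|v\|_\sigma^2\le v^TWv\le C\|v\|_\sigma^2,\tag{12}$$

$$|u^T(WH-HW)v|\le C\eta\|u\|_\sigma(\|\nabla v\|_\sigma+\|v\|_\sigma),\tag{13}$$

$$v^TWHv\ge c(\|\nabla v\|_\sigma^2+\|v\|_\sigma^2)\quad\text{if }v\in\mathcal V.\tag{14}$$

*Proof:* Extend $u$ and $v$ by zero to $\mathbb Z$. Let $D_0=I$ and $w_{k0}=\sigma_k+\tau_k$, and let $(D_jv)_k=v_k-v_{k+j}$ for $j\ge1$. Then

$$u^TWv=\sum_{j=0}^p\sum_kw_{kj}(D_ju)_k(D_jv)_k.$$

By (8), values of $\sigma$ at distance at most $p+2$ agree up to an absolute factor. So (12) follows from Lemma 4.2, (7), and (11), for small $\eta_0$.

Consider the part $h^{-2}T$ of $H$, and note that $T$ commutes with each $D_j$. Fix $j$ and write $\xi=D_ju$, $\zeta=D_jv$, $w_k=w_{kj}$, $w_k'=w_{k+1}-w_k$, and $w_k''=w_k'-w_{k-1}'$. Summation by parts gives

$$\sum_kw_k\big(\xi_k(T\zeta)_k-\zeta_k(T\xi)_k\big)=\sum_k\xi_k\big(w_k'(\zeta_{k+1}-\zeta_{k-1})+w_k''\zeta_{k-1}\big),\tag{15}$$

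$$\sum_kw_k\zeta_k(T\zeta)_k=\sum_k\frac{w_k+w_{k-1}}2(\zeta_k-\zeta_{k-1})^2-\frac12\sum_kw_k''\zeta_k^2.\tag{16}$$

Two second differences are exceptional: $\tau_p''=-\gamma_1$, for $j=0$, and $\gamma_0''=\gamma_1$, for $j=p$. For $j=p$ we have $\xi_0=-u_p$, $\zeta_0=-v_p$, and $\zeta_{-1}=-v_{p-1}$. The two contributions therefore cancel in the sum over $j$, in both (15) and (16).

After division by $h^2$ and summation over $j$, the remaining terms of (15) are bounded as follows.

- The terms with $w'$ total at most $C\eta\|u\|_\sigma\|\nabla v\|_\sigma$, by Lemma 4.2, (7), and (11). Here $(\zeta_{k+1}-\zeta_{k-1})/h$ is a signed sum of at most four entries of $\nabla v$.
- The terms with $w''$ and $j=0$ total at most $C\eta\|u\|_\sigma\|v\|_\sigma$.
- For $j\ge1$ we have $|w''_k|\le C_ph^2$ and $\|\zeta\|\le ph\|\nabla v\|$. These terms total at most $C_ph\|u\|\|\nabla v\|\le\eta\|u\|_\sigma\|\nabla v\|_\sigma$.

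In (16), the terms with $w''$ satisfy the same bounds with $u=v$. The first sums in (16) contribute at least $\frac12\|\nabla v\|_\sigma^2$, by the argument used for (12).

Consider now the part $\operatorname{diag}(q)$. We have $\sum_j|W_{ij}|\le C\sigma_i$, and $|q_i-q_j|\le C\eta$ whenever $W_{ij}\ne0$. This completes the proof of (13). Since $0\le\frac12(q_i+q_j)-\sqrt{q_iq_j}\le\frac12|q_i-q_j|$, applying (12) to $\sqrt q\,v$ also gives

$$v^TWHv\ge\tfrac14\big(\|\nabla v\|_\sigma^2+\|\sqrt q\,v\|_\sigma^2\big)-C\eta\|v\|_\sigma^2.\tag{17}$$

Finally, let $v\in\mathcal V$ and $z=\Sigma^{1/2}v$. Since $\chi(2H)v=0$,

$$(\chi(2H)z)_i=\sum_j\chi(2H)_{ij}\big(1-\sqrt{\sigma_i/\sigma_j}\big)z_j.$$

By (8), (9), and Schur's test, $\|\chi(2H)z\|\le C\eta\|z\|$. As $2\lambda\ge1-\chi(2\lambda)^2$ for $\lambda\ge0$, we obtain

$$\tfrac14\|v\|_\sigma^2\le z^THz\le2\|\nabla v\|_\sigma^2+\|\sqrt q\,v\|_\sigma^2+C\eta^2\|v\|_\sigma^2.$$

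For small $\eta_0$, this and (17) imply (14). $\square$

### 4.4 The slow run

*Proof of Theorem 4.1:* Equip $\mathcal V\times\mathcal V$ with the inner product

$$\big((u,u'),(v,v')\big)_*=\alpha u^Tv+u'^TWv',$$

and let $\mathcal A=H\oplus H$. By Lemma 4.4, its symmetric part lies between $c_0I$ and $C_0h^{-2}I$. Its skew-symmetric part $K$ satisfies $\|Kv\|_*^2\le C_1\eta^2(v,\mathcal Av)_*$. These three constants are absolute. Choose

$$\eta=d\min\{\eta_0,\sqrt{c_0/C_1}\},\qquad h^2=C_0/(c_0\kappa).$$

Then (1) holds with $\mu=c_0$. The requirement $h\le1/\Lambda$ follows from $\kappa\ge C_p^*/d^2$ when $C_p^*$ is large.

The map $\Phi x=(\varphi(H)x,(I-X)x)$ sends $\ell^2$ into $\mathcal V\times\mathcal V$. It satisfies $\mathcal A\Phi=\Phi H$ and $(\Phi e_i,\Phi e_j)_*=G_{ij}$. Define

$$r_k=\sum_{i>k}\psi_i\Phi e_i,\qquad y_k=r_{k+1}-r_k=-\psi_{k+1}\Phi e_{k+1}.$$

By the definition of $q$, $\psi_{i-1}+\psi_{i+1}=(2+h^2q_i)\psi_i$. Hence, with $e_0=0$,

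$$\mathcal Ar_k=h^{-2}(\psi_k\Phi e_{k+1}-\psi_{k+1}\Phi e_k).$$

The span in Lemma 2.1 therefore equals $\operatorname{span}\{y_k,\dots,y_{k-p+1}\}$. For $\max\{0,k-p+1\}\le l\le k$, the equation $\mathcal D(G)=0$ gives

$$(r_{k+1},y_l)_*=-\psi_{l+1}\sum_{i\ge k+2}\psi_iG_{i,l+1}=0.$$

Thus $r_{k+1}$ is exactly the projection described in Lemma 2.1.

In particular, $\|r_k\|_*^2=\sum_{i>k}\psi_i^2G_{ii}$. By Lemma 4.3, (7), and (12), we have $c\sigma_i\le G_{ii}\le C\sigma_i$. Since $\psi_{i-1}^2-\psi_i^2=(e^{2h\sigma_i}-1)\psi_i^2$, the sum lies between two absolute multiples of $\psi_k^2/h$. Consequently,

$$\frac{\|r_k\|_*}{\|r_0\|_*}\ge c\psi_k\ge c\exp\Big(-\frac{2\pi}\eta-\Lambda h^2k\Big),$$

which is the claimed bound.

To obtain a matrix, let $A$ be the orthogonal compression of $\mathcal A$ to $\operatorname{span}\{r_0,\dots,r_N\}$, written in an orthonormal basis. Compression preserves (1), and $Ar_k=\mathcal Ar_k$ for $k<N$. So the first $N$ iterations are unchanged. $\square$

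Let $N_p(\kappa,d,\varepsilon)$ be the worst-case number of iterations needed to reach $\|r_k\|\le\varepsilon\|r_0\|$ on $\mathcal C(\kappa,d)$. The following corollary answers the question of the introduction.

**Corollary 4.1.** *Fix $0<d\le1$ and $\varepsilon\le e^{-1/2}$, and let $\kappa\to\infty$.*

*(a) If $d\log(1/\varepsilon)\le1/120$, then $N_2(\kappa,d,\varepsilon)=O(\sqrt\kappa)$.*

*(b) If $d\log(1/\varepsilon)>C^*$, then $N_p(\kappa,d,\varepsilon)=\Theta(\kappa)$ for every fixed $p\ge2$.*

*Proof:* Combine Theorem 3.1(a), Theorem 4.1, and (2). $\square$

## 5 Restarts

The slowdown disappears if the stored pairs are erased from time to time. The *restarted method* is Algorithm 2.1 with $p=2$, started afresh from the current point every

$$\ell=\big\lceil(\sqrt\kappa+d)/(1+d)\big\rceil$$

iterations. In this section $d$ need not be small.

**Theorem 5.1.** *Let $A\in\mathcal C(\kappa,d)$. Each cycle of the restarted method multiplies $\|r\|^2$ by at most $\exp(-10^{-4}(1+d)^{-2})$. If $d\le\sqrt\kappa$ and $\varepsilon\le1/2$, the relative residual $\varepsilon$ is reached in*

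$$O\big((1+d)\sqrt\kappa\,\log(1/\varepsilon)\big)$$

*iterations, with an absolute constant.*

*Proof:* Apply Theorem 3.1(b) to each cycle, and use $\ell\le2\sqrt L/(1+d)$. $\square$

**Remark.** No Krylov method has a better order as $\varepsilon\to0$, for large $\kappa$. To see this, let $\beta=(\kappa-1)/4$ and consider on $\ell^2$, with $x_0=0$,

$$(Ax)_j=x_j+\beta(Tx)_j+\tfrac12d\sqrt\beta\,(x_{j+1}-x_{j-1}).$$

This operator satisfies (1) with $\mu=1$. Let $\zeta\in(0,1)$ solve $\zeta=\beta(1-\zeta)^2+\frac12d\sqrt\beta(1-\zeta^2)$, so that $1-\zeta\le3/((1+d)\sqrt\beta)$. For $x_*=(\zeta^j)_{j\ge1}$, the vector $b=Ax_*$ is a multiple of $e_1$. Starting from zero, the $k$th Krylov iterate lies in $\operatorname{span}\{e_1,\dots,e_k\}$. Hence $\|Ax^k-b\|\ge\|x^k-x_*\|\ge\zeta^{k+1}$. Finite sections of order greater than $k$ give the same residuals.

The bound for one cycle carries over to the local convergence on nonlinear systems.

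**Corollary 5.1.** *Let $F$ be continuously differentiable, with $F(x_*)=0$ and $F'(x_*)\in\mathcal C(\kappa,d)$. Suppose that the restarted method, with bounded $\{t_k\}$, generates an infinite sequence converging to $x_*$. Then*

$$\limsup_{j\to\infty}\frac{\|F(x^{(j+1)\ell})\|^2}{\|F(x^{j\ell})\|^2}\le\exp\big(-10^{-4}(1+d)^{-2}\big).$$

*Proof:* Let $A=F'(x_*)$ and $\nu_j=\|F(x^{j\ell})\|$. Pass to a subsequence that attains the upper limit and along which $F(x^{j\ell})/\nu_j\to r_0$. Let $r_i$ be the linear run for $A$ from $r_0$. By Theorem 5.1, it suffices to prove by induction that $F(x^{j\ell+i})/\nu_j\to r_i$ for $i\le\ell$.

Write $k=j\ell+i$ and suppose that $r_i\ne0$. The columns of $Y_k$, divided by $\nu_j$ and $t_k\nu_j$, tend to $y_{i-1}$ and $Ar_i$; the first is absent if $i=0$. These limits are linearly independent, since $r_i\perp y_{i-1}\ne0$ and $r_i^TAr_i>0$. The scaled columns of $S_k$ tend to their preimages under $A$. Therefore $F(x_{\rm accel})/\nu_j\to r_{i+1}$.

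The scaled trial residual is $r_i+t_kAr_i+o(1)$. It is selected only if its norm is at most $\|r_{i+1}\|+o(1)$, and then it equals $r_{i+1}+o(1)$ by Pythagoras' theorem. Finally, if $r_i=0$, the scaled trial residual tends to zero, and so does the selected one. $\square$

## 6 Conclusions

For convection-like asymmetry of small size $d$, secant acceleration with two pairs retains the $\sqrt\kappa$ speed for order $1/d$ digits. Beyond a constant multiple of that number, every fixed memory needs order $\kappa$ iterations in the worst case. Periodic restarts remove this limit and give the optimal order for all $d\le\sqrt\kappa$.

The slow matrices are constructed for the purpose, so they do not contradict the experiments in [2]. They show that bounds on the size of the convection cannot by themselves explain those experiments.

Two questions remain open. Theorem 3.1 is proved only for $p=2$, and we do not know whether larger memories are equally robust. For large $d$, our results place the number of accelerated digits between $c/d^2$ and an absolute constant, without determining its order.
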